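# Optimal Composition for Private Ensembles with Hidden Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $K$ $\epsilon$-differentially private mechanisms are run on one dataset and only an aggregate of their outputs is published. Composition charges about $\sqrt K\epsilon$ for this release. We prove that, for a broad class of aggregates, the charge depends on the length of the release instead. If the aggregate takes at most $2^r$ values, and each value can be *checked* by a circuit of constant depth $d$ and size $s$, then it is as private as $O(r+\log(s/\delta))$ mechanisms with parameter $O(\epsilon\log^{d-1}s)$, up to an additive $\delta$. No noise is added, and the aggregate may be the transcript of an unbounded adaptive analyst. The bound is tight up to a factor depending only on $d$. We also show that majority is the only obstruction to such savings. For aggregators with polynomially many labels, every class closed under constant-depth reductions either computes majority or composes at rate $K^{o(1)}$. Finally, we determine the exact privacy cost of every aggregator as $\epsilon\to0$.

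## 1 Introduction

Differential privacy (DP) limits what a published result can reveal about one record (Dwork et al., 2006). Much of its usefulness comes from composition. The outputs of $K$ mechanisms, each $\epsilon$-DP, can be published together at a cost of about $\sqrt K\epsilon$ (Dwork et al., 2010), and this cost is unavoidable (Kairouz et al., 2015).

Many systems, however, run far more mechanisms than they publish. A hyperparameter search trains many private models and keeps one. An ensemble collects many private votes and returns one label. Following Jiang, Zhang and Joshi (2024), we ask what such a system should pay.

**Problem 1.1 (Private Ensembling with Hidden Outputs).** Let $M_1,\dots,M_K$ be $(\epsilon,\Delta)$-DP mechanisms with independent coins and values in a finite set $\mathcal Y$. Each is run once on a dataset $\mathcal D$, and the outputs $S=(S_1,\dots,S_K)$ stay hidden. Given an aggregator $g$ on $\mathcal Y^K$, for which *allowance* $m$ is $g(S)$ guaranteed to be $(m\epsilon,\delta)$-DP?

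Two aggregators have been studied closely. For the maximum, a constant allowance suffices once the number of runs is randomized (Liu and Talwar, 2019). For the majority of i.i.d. binary mechanisms, Jiang et al. (2024) gain a factor of 2 over simple composition.

These analyses are specific to the aggregator. They do not cover, for instance, returning the model whose largest distance to the other models is smallest. Nor do they cover an analyst who asks a series of questions about the same hidden outputs. Is there a general composition theorem that charges only for what is published?

### 1.1 Our Contributions

We prove such a theorem, show that it is tight, and identify where it stops applying.

**A Composition Theorem for Checkable Aggregates.** Our main result (Theorem 4.2) concerns aggregates of $r$ bits whose values can be verified in constant depth $d$ and size $s$. It gives the allowance
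$$m=O\Big(\log^{d-1}s\cdot\sqrt{(r+\log(s/\delta))\log(1/\delta)}\Big)$$
when $m\epsilon\le1$. For polynomial $s$ and $1/\delta$, this replaces $\sqrt K$ by $\sqrt r\,\mathrm{polylog}\,K$. Theorem 4.4 gives a matching lower bound.

**Composition for Certificates.** A curator may inspect all $K$ outputs and then publish $k$ of them. If the published outputs certify their own selection, the privacy guarantee is that of $k$-fold composition, with no loss (Theorem 3.2). This is what lets the main theorem require only verification of the aggregate.

**Majority Is the Only Obstruction.** An aggregator with few labels that turns $\epsilon$-DP inputs into a non-private output can be used to compute majority on $\lfloor1/\epsilon\rfloor$ bits (Theorem 5.1). This gives a dichotomy for classes of aggregators (Corollary 5.2).

**The Exact Allowance of Every Aggregator.** As $\epsilon\to0$, the smallest valid allowance equals a normalized first-level Fourier weight (Theorem 3.1).

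## 2 Background

### 2.1 Related Work

**Private Composition and Ensembling.** Optimal composition bounds (Kairouz et al., 2015; Murtagh and Vadhan, 2016) treat all outputs as public. Jiang et al. (2024) use the secrecy of binary votes. They optimize a noisy majority rule after reducing its privacy constraints to finitely many extreme cases. We allow arbitrary output sets and aggregators.

**Private Selection.** Selection theorems (Liu and Talwar, 2019; Papernot and Steinke, 2022) bound the cost of publishing the best candidate. Target charging (Cohen and Lyu, 2023) extends the sparse vector technique and charges only for outputs that hit specified targets. These are the closest privacy results to ours, and they are sharper on the tasks they address. They score or test each candidate separately. Our questions may relate many hidden outputs and reuse each one many times.

**The Coin Problem.** Shallow circuits cannot detect a small bias in independent coins (Shaltiel and Viola, 2010; Cohen et al., 2014). That literature already implies the one-bit, total variation version of our main bound. We take from it the idea of viewing slightly biased coins as a random restriction of more biased coins (Steinberger, 2013; Cohen et al., 2014). Our additions are the $\sqrt r$ dependence for aggregates that are only checkable, and the tight dependence on $\delta$. Theorem 3.1 is a multiplicative form of the link between coin problems and first-level Fourier weight (Chattopadhyay et al., 2019; Agrawal, 2020). Theorem 5.1 adapts the reduction to majority in Shaltiel and Viola (2010). Theorem 4.4 uses formulas like those of O'Donnell and Wimmer (2007) and Amano (2009).

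**Switching Lemmas and Partitions.** Lemma B.1 is a variant of the multi-switching lemma (Impagliazzo et al., 2012; Håstad, 2014), proved by the encoding method of Razborov (1995). Interaction between a shallow circuit and an unbounded party was studied by Chattopadhyay and Santhanam (2012). Moment identities for subcube partitions, which Lemma A.1 extends to the whole distribution, appear in Friedgut et al. (2002) and O'Donnell and Servedio (2007).

### 2.2 Preliminaries

**Definition 2.1 (Differential Privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(\mathcal D)\in E]\le e^\epsilon\Pr[M(\mathcal D')\in E]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $E$. When $\delta=0$ we write $\epsilon$-DP.

**Theorem 2.2 (Composition; Kairouz et al., 2015).** The composition of $k$ $\epsilon$-DP mechanisms is $k\epsilon$-DP. It is also $(\epsilon\sqrt{2k\ln(1/\delta)}+k\epsilon^2/2,\ \delta)$-DP for every $\delta\in(0,1)$.

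Put $\theta=\tanh(\epsilon/2)\le\epsilon/2$ and $\Sigma=\{+1,-1,\top,\bot\}$. Let $X_+$ equal $\top$ with probability $\Delta$, and otherwise be a random sign with mean $\theta$. Let $X_-$ equal $\bot$ with probability $\Delta$, and otherwise be a random sign with mean $-\theta$. The pair $X_\pm$ is itself an $(\epsilon,\Delta)$-DP mechanism.

**Lemma 2.3 (Kairouz et al., 2015; see also Murtagh and Vadhan, 2016).** If $M$ is $(\epsilon,\Delta)$-DP and $\mathcal D_+,\mathcal D_-$ are adjacent, then there is one randomized map $T$ on $\Sigma$ such that $T(X_\pm)$ is distributed as $M(\mathcal D_\pm)$.

We apply the lemma to each $M_i$ and draw $y_i^\sigma\sim T_i(\sigma)$ in advance for every $\sigma$. The law of this *table* $y$ is the same under $\mathcal D_+$ and $\mathcal D_-$. The hidden outputs are then
$$S=y^x:=(y_1^{x_1},\dots,y_K^{x_K}),$$
where the $x_i$ are i.i.d. copies of $X_\pm$, independent of $y$.

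**Definition 2.4 (Slice).** A *slice* of $g$ is a map $x\mapsto g(y^x)$ on $\{\pm1\}^K$, for any choice of values $y_i^{\pm1}\in\mathcal Y$. The two values at a coordinate may coincide.

**Notation.** Circuits have AND and OR gates of unbounded fan-in, and negations are free. Size is the number of gates. A circuit has *arity* $c$ if each input wire carries an arbitrary Boolean function of at most $c$ coordinates. A random restriction $\rho\sim\mathcal R_p$ independently leaves each coordinate free with probability $p$, and otherwise fixes it to a uniform sign. We write $\widehat f(i)=\mathbb E[f(x)x_i]$ and $\mathbb Ef$ for expectations over uniform $x$.

## 3 Private Aggregation Algorithms

We begin with an arbitrary, possibly randomized, aggregator $g$. A *test* of $g$ is a function $f(x)=\Pr[g(y^x)\in E]$ obtained from a slice and an event. For $\eta\ge0$, with the convention $0/0=0$, define
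$$\Lambda_\eta(g)=\sup_{\text{tests }f}\ \frac{\sum_{i=1}^K|\widehat f(i)|}{\mathbb Ef+\eta}.$$

**Theorem 3.1 (Exact Allowance).** Let $\Delta=0$.

1. The release $g(S)$ is $(\epsilon',(e^{\epsilon'}-1)\eta)$-DP for $\epsilon'=\Lambda_\eta(g)(\epsilon+\epsilon^2/4)$.
2. If $g(S)$ is $(m\epsilon,(e^{m\epsilon}-1)\eta)$-DP for all small $\epsilon$ and all $\epsilon$-DP mechanisms, then $m\ge\Lambda_\eta(g)$.

The proof is in Appendix A.1. As an example, take the majority of an odd number $K$ of bits. At most $(K+1)/2$ votes are pivotal on any input, and one slice is an AND of that many bits. Hence $\Lambda_0=(K+1)/2$, the allowance that Jiang et al. (2024) found for i.i.d. votes.

Bounding $\Lambda_\eta$ directly is hard when $g$ has many values, because $E$ is arbitrary. The next theorem avoids working with events. Call a rule $J:\mathcal Y^K\to2^{[K]}$ *self-certifying* if $J(S')=J(S)$ whenever $S'$ agrees with $S$ on $J(S)$.

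**Theorem 3.2 (Composition for Certificates).** Let $J$ be self-certifying, with $|J(S)|\le k$ for all $S$. If every $k$-fold composition of $(\epsilon,\Delta)$-DP mechanisms is $(\epsilon',\delta')$-DP, then so is the release of $J(S)$ together with $(S_i)_{i\in J(S)}$.

The proof is in Appendix A.2. Reading $k$ outputs adaptively is one self-certifying rule. There are others whose evaluation requires reading $k^{2-o(1)}$ outputs (Ambainis et al., 2016), so applying adaptive composition to the outputs read would give a weaker bound.

## 4 Privacy Amplification for Checkable Aggregates

**Definition 4.1 (Checkable Aggregator).** Let $r,s,d,c$ be positive integers. A deterministic aggregator is *$(r,s,d,c)$-checkable* if every slice $G$ has the following two properties.

- $G$ takes at most $2^r$ values.
- For each value $z$, some circuit of size at most $s$, depth at most $d$ and arity $c$, with at most $r$ output wires, has all its outputs true exactly when $G(x)=z$.

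A randomized aggregator is checkable if it is checkable for every fixing of its coins.

Each value has its own circuit. We place no limit on the computation needed to find the value.

**Theorem 4.2 (Composition with Hidden Outputs).** Let $g$ be $(r,s,d,c)$-checkable and let $\delta\in(0,1)$. Set
$$w=\max\{c,\lceil\log_2s\rceil\},\qquad \lambda=129c\,(129w)^{d-1},\qquad k=2^d\big(r+\lceil\log_2(ds/\delta)\rceil\big),$$
and suppose $\epsilon\le1/\lambda$. If every $k$-fold composition of $2\lambda\epsilon$-DP mechanisms is $(\epsilon',\delta')$-DP, then $g(S)$ is $(\epsilon',\ \delta'+\delta+K\Delta)$-DP. In particular, $g(S)$ is $(\epsilon',\ 2\delta+K\Delta)$-DP for
$$\epsilon'=2\lambda\epsilon\sqrt{2k\ln(1/\delta)}+2k\lambda^2\epsilon^2 .$$

**Interpretation.** The aggregate is published exactly, so no utility is lost. When $\Delta=0$, the number of mechanisms enters only through the parameters of the checking circuits. A term of order $K\Delta$ is necessary already for the OR of $K$ bits.

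Pure DP follows if $\Delta=0$ and the whole range $\mathcal Z$ of $g$ has at most $2^r$ elements. With probability $\beta$, replace the answer by a uniform element of $\mathcal Z$. Apply the theorem with simple composition and $\delta=\beta\epsilon/|\mathcal Z|$. Every label now has probability at least $\delta/\epsilon$, so the release is $(2\lambda k+1)\epsilon$-DP.

**Intuition.** An $\epsilon$-DP mechanism behaves as if it ignored the data with probability $1-1/\lambda$ and were $O(\lambda\epsilon)$-DP otherwise. Fix the mechanisms that ignore the data. Every checking circuit then collapses to a decision tree of depth $k$. Different values have different trees, but their accepting leaves together partition the remaining inputs into certificates. The argument behind Theorem 3.2 charges only for one certificate. Appendix B gives the full proof.

**Adaptive Questions.** Consider an analyst who cannot see $S$. It asks up to $T$ yes/no questions and receives exact answers. Each question is a circuit of size $s$ and depth $d$ whose input wires are arbitrary predicates of $c$ hidden outputs. At any point, the analyst may also open a hidden output, up to $r$ times in total. Its strategy is arbitrary.

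**Corollary 4.3 (Interactive Release).** Theorem 4.2 applies to the transcript in both of the following cases.

1. If $T\le r$, the transcript is $(2r,\ rs,\ d,\ c)$-checkable.
2. If the interaction ends no later than the $r$-th answer "yes", the transcript is $(r\lceil\log_2(T+1)\rceil+r+1,\ Ts+1,\ d+1,\ c)$-checkable.

The second case is a sparse vector theorem in which all questions share the same noise. Negative answers cost only polylogarithmic factors.

**Examples.** Suppose the $S_i$ are privately trained models.

- *Consensus selection.* Publish the $S_i$ that minimizes $\max_j\mathrm{dist}(S_i,S_j)$, for any distance function. Index $i$ wins when $\forall i'\,\exists j'\,\forall j:\ \mathrm{dist}(S_i,S_j)\le\mathrm{dist}(S_{i'},S_{j'})$, with strict inequality for $i'<i$. This has depth 3 and arity 4, and a slice has at most $2K$ values. The allowance is $O(\log^2K\cdot\log(K/\delta))$.
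- *Ensemble pruning.* Scan the models by decreasing score, keep each one that is dissimilar to those already kept, and stop after $r$. To check a proposed list, verify that its members are ordered and pairwise dissimilar. Then verify that every other model comes after the stopping point or resembles an earlier member. This has depth 2, so the allowance is $\sqrt r\,\mathrm{polylog}(K/\delta)$.

Both bounds hold for $m\epsilon\le1$. Black-box composition gives order $\sqrt{K\log(1/\delta)}$ in each case.

**Theorem 4.4 (Matching Lower Bound).** For every $d\ge1$ there is a constant $C_d$ with the following property. Let $K$ be sufficiently large, $1\le r\le\sqrt K$, and $L=\ln(1/\delta)\in[\ln K,\sqrt K]$. If
$$\epsilon\ \ge\ \frac{C_d}{(\ln K)^{d-1}\sqrt{(r+L)L}},$$
then there are $K$ binary $\epsilon$-DP mechanisms and a circuit of depth $d$, arity 1 and size at most $K$, with at most $r$ outputs, whose release is not $(1,\delta)$-DP.

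By Theorem 4.2, every such release is $(1,\delta)$-DP when $\epsilon$ is below the same expression with a smaller constant. The threshold is therefore determined up to a factor depending only on $d$.

## 5 Majority as the Only Obstruction

Majority itself admits no comparable saving. Let each vote be a random sign with mean $\pm\theta$, and take $\epsilon=6/\sqrt K$. For large $K$, Hoeffding's inequality shows that the majority identifies the dataset with probability above $0.95$. It is therefore not even $(1,1/2)$-DP.

We now prove a converse. Encode the elements of $\mathcal Y$ as bit strings, and let $g$ be deterministic with range $\mathcal Z$. A *$g$-gate* tests whether $g(\cdot)=z$ for a specified $z$.

**Theorem 5.1 (Privacy Loss Computes Majority).** Let $0<\epsilon\le1$, $\delta>0$ and $n=\lfloor1/\epsilon\rfloor$. Suppose $g(S)$ fails to be $(1,\delta)$-DP for some $\epsilon$-DP mechanisms. Then majority on $n$ bits has a circuit of size $|\mathcal Z|\,\mathrm{poly}(n)/\delta^2$. The circuit consists of one layer of $g$-gates, fed by literals and constants, below a constant number of AND/OR layers.

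Let $\mathcal C$ be a class of Boolean function families that is closed under nonuniform, polynomial-size, constant-depth circuits with gates from $\mathcal C$. We say that $\mathcal C$ *computes majority* if one of its families equals majority on infinitely many input lengths. A family $(g_K)$ is a *$\mathcal C$-aggregator* if it has $\mathrm{poly}(K)$ input bits and labels, and the test $g_K(\cdot)=z$ belongs to $\mathcal C$.

**Corollary 5.2 (Dichotomy).** Exactly one of the following holds.

1. $\mathcal C$ computes majority. Then, for infinitely many $K$, some $\mathcal C$-aggregator fails to be $(1,1/2)$-DP on $(6/\sqrt K)$-DP mechanisms.
2. $\mathcal C$ does not compute majority. Then, for all constants $a,b>0$, every $\mathcal C$-aggregator is $(1,K^{-b})$-DP on $K^{-a}$-DP mechanisms once $K$ is large.

So the composition exponent of such a class is either $1/2$ or $0$. Lower bounds for majority also become privacy theorems.

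**Corollary 5.3 (Modular Counting).** Fix a prime $p$ and a depth $d$. There is a constant $C$ with the following property. If every test $g(\cdot)=z$ has a depth-$d$, size-$s$ circuit over the input bits with AND, OR and $\mathrm{MOD}_p$ gates, then $g(S)$ is $(1,\delta)$-DP on $\epsilon$-DP mechanisms whenever $1/\epsilon\ge C\log_2^C(2s|\mathcal Z|/\delta)$.

The proofs are in Appendix C.

## 6 Conclusion

When intermediate outputs stay hidden and the result can be checked in constant depth, privacy loss grows with the square root of the number of published bits. The remaining logarithmic factors are necessary. For aggregates with few labels, polynomial privacy loss requires the ability to compute majority.

The results have limits. The constants in Theorem 4.2 are large, so the gain is asymptotic. Theorem 3.1 is exact only as $\epsilon\to0$. We also do not know whether the $\sqrt r$ dependence survives the addition of modular gates.

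## References

- R. Agrawal. Coin theorems and the Fourier expansion. *Chicago J. Theor. Comput. Sci.*, 2020.
- M. Ajtai, M. Ben-Or. A theorem on probabilistic constant depth computations. *STOC*, 1984.
- K. Amano. Bounds on the size of small depth circuits for approximating majority. *ICALP*, 2009.
- A. Ambainis, M. Kokainis, R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. *CCC*, 2016.
- A. Chattopadhyay, R. Santhanam. Lower bounds on interactive compressibility by constant-depth circuits. *FOCS*, 2012.
- E. Chattopadhyay, P. Hatami, K. Hosseini, S. Lovett. Pseudorandom generators from polarizing random walks. *Theory of Computing*, 2019.
- E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.
- G. Cohen, A. Ganor, R. Raz. Two sides of the coin problem. *RANDOM*, 2014.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
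- C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- E. Friedgut, J. Kahn, A. Wigderson. Computing graph properties by randomized subcube partitions. *RANDOM*, 2002.
- J. Håstad. On the correlation of parity and small-depth circuits. *SIAM J. Comput.*, 2014.
- R. Impagliazzo, W. Matthews, R. Paturi. A satisfiability algorithm for AC⁰. *SODA*, 2012.
- S. Jiang, Q. Zhang, G. Joshi. Optimized tradeoffs for private prediction with majority ensembling. *TMLR*, 2024.
- P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- J. Liu, K. Talwar. Private selection from private candidates. *STOC*, 2019.
- J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. *TCC*, 2016.
- R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
- R. O'Donnell, K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP*, 2007.
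- N. Papernot, T. Steinke. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.
- A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Math. Notes*, 1987.
- A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. *Feasible Mathematics II*, 1995.
- R. Shaltiel, E. Viola. Hardness amplification proofs require majority. *SIAM J. Comput.*, 2010.
- R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

## A Details of Section 3

### A.1 Proof of Theorem 3.1

**Part I: Upper bound.** Fix adjacent datasets, an event $E$ and a table $y$, and let $f$ be the resulting test. Assume $f\not\equiv0$, since otherwise there is nothing to prove. Let $F(u)$ be the mean of $f$ on i.i.d. signs with mean $u$. Then
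$$F'(u)=\sum_i\mathbb E_u\Big[\tfrac12\big(f(x^{i\to1})-f(x^{i\to-1})\big)\Big].$$

Let $\rho$ fix each coordinate to $\operatorname{sign}(u)$ independently with probability $|u|$. Filling the free coordinates uniformly gives signs with mean $u$. Coordinate $i$ is free with probability $1-|u|$, independently of the others. Therefore
$$F(u)=\mathbb E_\rho\,\mathbb Ef_\rho,\qquad (1-|u|)F'(u)=\mathbb E_\rho\sum_i\widehat{f_\rho}(i).$$
Each $f_\rho$ is again a test of $g$, so $|F'(u)|\le\Lambda_\eta(g)\,(F(u)+\eta)/(1-|u|)$. Also,
$$\int_{-\theta}^{\theta}\frac{du}{1-|u|}=\epsilon+2\ln\cosh(\epsilon/2)\le\epsilon+\epsilon^2/4 .$$
Integrating the derivative of $\ln(F+\eta)$ gives $F(\theta)+\eta\le e^{\epsilon'}(F(-\theta)+\eta)$. Averaging over $y$ proves the first claim.

**Part II: Lower bound.** Take any test $f$. By swapping $y_i^{+1}$ and $y_i^{-1}$ where needed, assume every $\widehat f(i)\ge0$. Let $M_i$ output $y_i^{x_i}$, where $x_i$ has mean $0$ on one dataset and mean $1-e^{-\epsilon}$ on its neighbor. The two probability ratios for $x_i$ are $e^{-\epsilon}$ and $2-e^{-\epsilon}\le e^\epsilon$, so $M_i$ is $\epsilon$-DP.

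The hypothesis gives $F(1-e^{-\epsilon})+\eta\le e^{m\epsilon}(F(0)+\eta)$. Differentiating at $\epsilon=0$ yields $\sum_i|\widehat f(i)|\le m(\mathbb Ef+\eta)$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** Let $A$ be a finite alphabet. Partition $A^N$ into subcubes, each defined by fixing at most $k$ coordinates. There is a map $\Phi$ from $A^k$ to the cells such that, for every distribution $\mu$ on $A$, the cell containing $x\sim\mu^N$ is distributed as $\Phi(x')$ with $x'\sim\mu^k$.

*Proof.* The claim is immediate if $k\ge N$. Otherwise, split cells until each fixes exactly $k$ coordinates. The *type* $\tau$ of a cell counts how often each letter occurs among its fixed coordinates. Let $N_\tau$ be the number of cells of type $\tau$. The cell probabilities sum to one, so for every distribution $\mu$,
$$\sum_\tau N_\tau\prod_{a\in A}\mu(a)^{\tau_a}=1=\Big(\sum_{a\in A}\mu(a)\Big)^k .$$
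The two outer expressions are homogeneous polynomials of degree $k$. They agree on the simplex, so they agree identically. Comparing coefficients shows that $N_\tau$ is the number of strings of type $\tau$ in $A^k$.

Take any type-preserving bijection from $A^k$ to the refined cells, and then pass to the original cell. A string and its refined cell have equal probability under every $\mu$. ∎

To prove Theorem 3.2, fix the table $y$. Assign to each $x\in\Sigma^K$ the subcube of points that agree with $x$ on $J(y^x)$. Since $J$ is self-certifying, every point of this subcube is assigned the same subcube. These subcubes therefore partition $\Sigma^K$, and the release is a function of the cell.

By Lemma A.1, the release is a post-processing of $k$ independent copies of $X_\pm$, with the same map for both datasets. Averaging over $y$ completes the proof. ∎

## B Details of Section 4

**Roadmap.** Lemma B.1 simplifies many depth-two formulas at once. Lemma B.2 applies it layer by layer, with a failure probability small enough for a union bound over $2^r$ circuits. Lemma A.1 then gives Theorem 4.2.

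### B.1 Building Blocks

**Lemma B.1.** Let $F_1,\dots,F_M$ be DNFs of width at most $v$. Let $p=1/(129v)$, and let $\ell\ge0$ and $t\ge1$ be integers. Call $\rho$ *good* if there is a decision tree of depth at most $t$ such that, at each of its leaves, every $F_j|_\rho$ has decision-tree depth at most $\ell$. For $\rho\sim\mathcal R_p$:

1. $\Pr[\rho\text{ is not good}]\le2^{M-t}$.
2. If $2^\ell\ge M$, then $\Pr[\rho\text{ is not good}]\le M2^{-t}$.

*Proof.* **Part I: The trees.** The *canonical tree* of a DNF under a partial assignment finds the first term that is not falsified. It stops if there is no such term or if that term is satisfied. Otherwise it queries all unset variables of the term, which form a *block*, and repeats.

Build an *outer tree* starting from $\rho$. Stop if every $F_j$ has decision-tree depth at most $\ell$ under the current assignment. Otherwise, take the first $F_j$ that does not. Choose the first root-to-leaf path of length greater than $\ell$ in its canonical tree, and call it the *inner path*. Query all variables on that path, in order. These queries form a *round*. Then repeat.

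Restrictions never increase decision-tree depth, so the indices $j$ are nondecreasing along each branch.

**Part II: Encoding.** If $\rho$ is not good, the outer tree has a branch with at least $t$ queries. Take the first such branch and keep its first $t$ variables. Let $\sigma$ set each of them so as to satisfy its literal in the term of its block. For each variable, record:

- its position in that term;
- its value on the inner path and its value on the outer branch;
- whether it ends a block and whether it ends a round.

Also record the index $j$ of each round.

We claim that $\rho\sigma$ and the record determine $\rho$. The decoder maintains a hybrid assignment. It consists of $\rho$, the outer values on finished rounds, the inner values on finished blocks of the current round, and $\sigma$ on the remaining recorded variables. Initially it equals $\rho\sigma$.

The term of the current block is the first term of $F_j$ not falsified by the hybrid. Indeed, all earlier terms are already falsified by the part of the hybrid outside $\sigma$. That part does not falsify the term itself. Its other variables belong to the current block, so $\sigma$ either satisfies their literals or, in a truncated last block, leaves them unset.

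The recorded positions now identify the variables of the block, and the recorded values let the decoder update the hybrid. At the end it knows all $t$ variables. Unsetting them in $\rho\sigma$ recovers $\rho$.

**Part III: Counting.** There are at most $(16v)^t$ choices for the per-variable data. These determine the number $b\le t$ of rounds. There are at most $\binom{M+b-1}{b}\le2^M2^t$ nondecreasing index sequences. Every round but the last has more than $\ell$ variables. So if $2^\ell\ge M$, the number of sequences is also at most $M^b\le M2^{\ell(b-1)}\le M2^t$.

Finally, $\Pr[\rho]=(2p/(1-p))^t\Pr[\rho\sigma]$. Take $B=2^M$ in the first case and $B=M$ in the second. Summing over encodings bounds the failure probability by
$$B\Big(\frac{64vp}{1-p}\Big)^t\le B\,2^{-t}.\qquad∎$$

**Lemma B.2.** Consider a circuit of size $s$, depth $d$ and arity $c$, with $r$ outputs. Let $\lambda$ be as in Theorem 4.2 and let $L\ge1$ be an integer. With probability at least $1-ds2^{-L}$ over $\rho\sim\mathcal R_{1/\lambda}$, a single decision tree of depth at most $(2^d-1)L+r$ computes all outputs of the restricted circuit.

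*Proof.* Put $v_1=c$ and $v_2=\dots=v_d=w$. Draw $\rho$ in $d$ stages, where stage $j$ applies $\mathcal R_{1/(129v_j)}$ to the variables that are still free. The product of these rates is $1/\lambda$.

We maintain the following invariant after stage $j<d$. There is a tree of depth at most $t_j=(2^j-1)L$ such that, at each leaf, every wire of height at most $j$ has decision-tree depth at most $v_{j+1}$. This holds for $j=0$ because input wires depend on at most $c$ variables.

Suppose it holds after stage $j-1$. At each leaf, every gate of height $j$ is an AND or OR of trees of depth at most $v_j$. Thus the gate or its negation is a DNF of width $v_j$.

If $j<d$, apply Lemma B.1(2) at each leaf, with $\ell=w$ and $t=t_{j-1}+L$. The probability that some leaf fails is at most $2^{t_{j-1}}s2^{-t}=s2^{-L}$. Otherwise, attach the new trees to the leaves that survive the restriction. The total depth is at most $2t_{j-1}+L=t_j$, and the invariant holds.

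At stage $d$, apply Lemma B.1(1) to the $r$ outputs at each leaf, with $\ell=0$ and $t=t_{d-1}+r+L$. Some leaf fails with probability at most $2^{-L}$. Otherwise, all outputs are constant at the leaves of a tree of depth at most $2t_{d-1}+L+r=(2^d-1)L+r$. ∎

### B.2 Proof of Theorem 4.2

Fix adjacent datasets $\mathcal D_\pm$, the coins of $g$, and the table $y$. Under either dataset, the event that some $x_i$ lies in $\{\top,\bot\}$ has the same probability, which is at most $K\Delta$. Conditioned on its complement, the $x_i$ are i.i.d. signs with mean $\pm\theta$, and the release is a slice $G(x)$.

Generate these signs in two steps. First draw $\rho\sim\mathcal R_{1/\lambda}$. Then give the free coordinates i.i.d. signs with mean $\pm\lambda\theta$. This is valid because $\lambda\theta\le1/2$. The law of $\rho$ does not depend on the dataset.

Apply Lemma B.2 to the checking circuit of each value of $G$, with $L=r+\lceil\log_2(ds/\delta)\rceil$. The probability that any of the at most $2^r$ applications fails is at most $2^rds2^{-L}\le\delta$.

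Fix a $\rho$ for which none fails. Each set $\{G|_\rho=z\}$ is then decided by a tree of depth at most $(2^d-1)L+r\le k$. It is therefore a disjoint union of subcubes that each fix at most $k$ coordinates. As $z$ varies, these subcubes partition the cube of free coordinates.

By Lemma A.1, the release is a post-processing of $k$ i.i.d. signs with mean $\pm\lambda\theta$. Each sign is a pure DP mechanism with parameter
$$\ln\frac{1+\lambda\theta}{1-\lambda\theta}\le4\lambda\theta\le2\lambda\epsilon .$$
So the $(\epsilon',\delta')$ inequality holds for this $\rho$. Averaging over $\rho$, $y$ and the coins, and adding the probabilities of the two excluded events, proves the first claim. The second follows from Theorem 2.2. ∎

### B.3 Proof of Corollary 4.3

Fix the analyst's coins and a slice. Each opened output now has at most two possible values, and each predicate depends on at most $c$ signs. An input produces a given transcript exactly when every question in that transcript has its recorded answer and every opened output has its recorded value.

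In the first case, there are at most $2^{2r}$ transcripts. Each is checked by at most $r$ question circuits and $r$ input wires.

In the second case, a transcript is determined by the rounds answered "yes" and by the opened values. There are at most $(T+1)^r2^r$ possibilities. To check one, use an output wire for each positive answer and each opened value, and one AND gate over the negations of all other questions. ∎

### B.4 Proof of Theorem 4.4

**Part I: A formula that amplifies bias.** Let each mechanism output 1 with probability $1/2$ on $\mathcal D$ and $e^{-\t}/2$ on $\mathcal D'$, where $0\le t\le\epsilon$. As in Appendix A.1, these mechanisms are $\epsilon$-DP.

Build a depth-$d$ tree of NOR gates on distinct inputs, with fan-in $n_j$ at height $j$. Let $e^{-u_j}$ and $e^{-u'_j}$ be the probabilities that a wire of height $j$ equals 1 on the two datasets. Then $u_0=\ln2$, $u_0'=\ln2+t$, and
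$$u_j=n_j\varphi(u_{j-1}),\qquad u'_j=n_j\varphi(u'_{j-1}),\qquad \varphi(u)=-\ln(1-e^{-u}).$$

Put $U=(\ln K)/(4d)$, which is at least 2 for large $K$, and let $V\ge1$. Since $e^{-u}\le\varphi(u)<1$ for $u\ge\ln2$, we can choose fan-ins so that $u_j\in[U,U+1]$ for $1\le j<d$ and $u_d\in[V,V+1]$. For large $K$, the number of inputs is at most
$$(V+1)\big((U+1)e^{U+1}\big)^d\le(V+1)K^{1/3}.$$

The inequality $q/(1-q)\ge-\ln(1-q)$ gives $(\ln\varphi)'\le-1$. Hence $|\ln u_j-\ln u_j'|\ge|u_{j-1}-u'_{j-1}|$, and so
$$|u_j-u_j'|\ge\tfrac12u_j\min\{1,|u_{j-1}-u'_{j-1}|\}.$$
By induction and continuity in $t$, we can make $|u_d-u_d'|$ equal any number between $0$ and
$$\tfrac12V\min\{1,(U/2)^{d-1}\epsilon\}.\tag{1}$$

**Part II: The case $r<L$.** Use one formula with $V=L/2$. For large $C_d$ and $K$, expression (1) is at least 2, so arrange $|u_d-u_d'|=2$. The two acceptance probabilities have ratio $e^2$, and the smaller is at least $e^{-3}\sqrt\delta$. The larger therefore exceeds $e$ times the smaller by more than $\delta$.

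**Part III: The case $r\ge L$.** Use $r$ disjoint formulas with $V=1$. Let $\kappa>0$ be a small absolute constant. For large $C_d$ and $K$, expression (1) lets us arrange
$$|u_d-u_d'|=\frac{2}{\kappa\sqrt{rL}}\le\frac12.$$
Call the two acceptance probabilities $a<b$. Both lie in $[e^{-5/2},e^{-1/2}]$.

Let $E$ be the event that exactly $j=\lceil br+\kappa\sqrt{rL}\rceil$ formulas accept. We use the standard binomial lower bound and $\mathrm{KL}(q\|b)\le(q-b)^2/(b(1-b))$. For small $\kappa$ and large $K$, they give
$$\Pr_b[E]\ge\frac{e^{-r\,\mathrm{KL}(j/r\|b)}}{r+1}\ge\frac{\delta^{1/4}}{r+1}\ge2\delta,$$
where the last step uses $r\le\sqrt K\le\delta^{-1/2}$. Moreover,
$$\ln\frac{\Pr_b[E]}{\Pr_a[E]}=r\,\mathrm{KL}(b\|a)+(j-br)\ln\frac{b(1-a)}{a(1-b)}\ge\kappa\sqrt{rL}\,\ln\frac ba=2 .$$
Thus $\Pr_b[E]-e\Pr_a[E]\ge2\delta(1-1/e)>\delta$.

Both constructions use $O(dK^{5/6})$ inputs and gates, which is at most $K$ for large $K$. ∎

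## C Details of Section 5

### C.1 Proof of Theorem 5.1

**Part I: A distinguishing slice.** Some event $E$ violates the $(1,\delta)$ inequality. By averaging, it does so for a fixed table $y$. Let $f(x)=\mathbb 1\{g(y^x)\in E\}$. This is an OR of at most $|\mathcal Z|$ $g$-gates fed by literals and constants. Let $a$ and $b$ be its acceptance probabilities on i.i.d. signs with means $\theta$ and $-\theta$. Then $a>eb+\delta$.

**Part II: Separating two weights.** Fix integers $0\le j'\le n/2<j\le n$. Given $v\in\{0,1\}^n$, choose a uniform index $i$ and generate a sign with mean
$$\theta\,\frac{2nv_i-j-j'}{j-j'} .$$
This number has absolute value at most $2n\theta\le1$. Averaged over $i$, it equals $\theta$ when $|v|=j$ and $-\theta$ when $|v|=j'$. Once the coins are fixed, the sign depends on one bit of $v$, so it is a literal or a constant.

Feed $K$ independent such signs to $f$. The result accepts weight $j$ with probability $a$ and weight $j'$ with probability $b$. We amplify it as in Ajtai and Ben-Or (1984), using independent copies at each step. Put $h=\lceil\log_2(16n)\rceil$.

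| Step | Acceptance at weight $j$ | Acceptance at weight $j'$ |
|---|---|---|
| AND of 2 | $a^2$ | $\le a^2/e^2$ |
| OR of $\lceil a^{-2}\rceil$ | $\ge0.6$ | $\le0.3$ |
| AND of $h$ | $\ge0.6^h$ | $\le0.3^h$ |
| OR of $\lceil3n/0.6^h\rceil$ | $\ge1-e^{-3n}$ | $\le1/4$ |
| AND of $n$ | $\ge1-ne^{-3n}$ | $\le4^{-n}$ |

Both final error probabilities are below $2^{-n}$. By a union bound, some fixing of the coins gives a circuit $T_{j,j'}$ that accepts every input of weight $j$ and rejects every input of weight $j'$. Since $a>\delta$, its size is $|\mathcal Z|\,\mathrm{poly}(n)/\delta^2$.

**Part III: Majority.** Consider
$$\bigvee_{j>n/2}\ \bigwedge_{j'\le n/2}T_{j,j'}(v).$$
If $|v|>n/2$, the conjunction with $j=|v|$ accepts. Otherwise, every conjunction rejects at $j'=|v|$. This circuit computes majority. ∎

### C.2 Proofs of Corollaries 5.2 and 5.3

The first case of Corollary 5.2 is the example at the start of Section 5. For the second, suppose that some $\mathcal C$-aggregator violates the conclusion for infinitely many $K$. Theorem 5.1 gives constant-depth circuits with gates from $\mathcal C$ for majority on $n=\lfloor K^a\rfloor$ bits. Their size is $\mathrm{poly}(K)=\mathrm{poly}(n)$. By closure, $\mathcal C$ computes majority, a contradiction. ∎

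For Corollary 5.3, we use the theorem of Razborov (1987) and Smolensky (1987). For every prime $p$ and fixed depth, there is $\gamma>0$ such that AND/OR/$\mathrm{MOD}_p$ circuits of that depth for majority on $n$ bits have size at least $2^{n^\gamma}$ for all large $n$.

If privacy fails, substitute the given circuits for the $g$-gates in Theorem 5.1. This produces such a circuit of depth $d+O(1)$ and size $s|\mathcal Z|\,\mathrm{poly}(n)/\delta^2$, with $n=\lfloor1/\epsilon\rfloor$. Hence $n^\gamma\le2\log_2(2s|\mathcal Z|/\delta)+O(\log n)$, which contradicts the hypothesis when $C$ is large enough. ∎
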